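# Online Fair Allocation of Reusable Resources with Arbitrary Request Sizes: The Optimal Ratio Is 3/10

Claude

*Autonomous unpublished manuscript*

Liu and Hajiesmaili study max-min fair allocation of a reusable resource when every request takes one unit, and they leave unequal requests open. This paper allows a request to take any fraction of the capacity. We show that the optimal competitive ratio against the fluid relaxation is exactly $3/10$. A polynomial-time algorithm attains this ratio with unknown distributions, an unknown horizon and bandit feedback, up to an additive error $\tilde O(T^{-1/2})$. No policy attains a larger ratio, even with full knowledge, and the exponent of the error is also optimal. The admission rule uses no distributional information: it raises a floor on the admissible size so that all sizes receive the same number of chances to enter. The analysis also gives the optimal ratio for the classical stochastic knapsack with Poisson arrivals. Finally, it gives an optimal stationary online contention resolution scheme for knapsack constraints, closing the gap between $1/4$ and $3/10$ left by Aminian, Niazadeh and Nuti.

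CCS Concepts: • **Theory of computation → Online algorithms**.

Additional Key Words and Phrases: Reusable resources, Fairness, Stochastic knapsack, Contention resolution

## 1 Introduction

Requests that share a reusable resource seldom need equal amounts of it. A short query and a long document may compete for the same GPU memory, and a container may share a host with a machine-sized job. Unequal sizes create a fairness problem of their own. A stream of tiny, long-lived requests uses almost no capacity, yet it can keep the system from emptying and so shut out every request that needs all of it. Keeping room for the largest request shuts out the tiny ones instead.

Liu and Hajiesmaili [11] formulate online max-min fair allocation of a reusable resource under bandit feedback. With $C$ units and one unit per request, they obtain ratio $1-O(\sqrt{\log C/C})$ and error $\tilde O(T^{-1/3})$. Varying consumption is the first open direction they list. The earlier framework of Zhang and Cheung [14] permits unequal sizes, but its guarantee needs all of them to be small.

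For arbitrary sizes, the best guarantee we know is $1/4$, due to Aminian, Niazadeh and Nuti [2]. It assumes Poisson arrivals and known parameters. They also show that their class of schemes cannot exceed $3/10$. This leaves three questions. Is $3/10$ attainable? Can a policy outside their class do better? What is lost when the parameters are unknown?

**Contributions.** We answer all three questions.

► *Algorithm design.* Section 4 presents Rising Floor with Optimistic Planning (RF-OP). It works in cycles, each with a quota $L$. A proposed request is admitted if it fits and its size exceeds the $L$-th largest free capacity seen earlier in the cycle. Every size then gets exactly $L$ chances per cycle. All utilities, including negative ones, are therefore scaled by a common factor.

► *Competitive analysis.* Our main technical result is that a cycle lasts at most $\frac{10}{3}L+O(d_{\max})$ slots in expectation, where $d_{\max}$ bounds the usage durations. It yields

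$$\mathrm{ALG}\ \ge\ \tfrac{3}{10}\,\lambda^*-\tilde O(T^{-1/2}),$$

where $\lambda^*$ is the fluid upper bound. The proof uses an explicit potential and needs no mixing assumption.

► *Matching impossibility.* No policy guarantees more than $3/10$ of $\lambda^*$. More generally, against a fluid benchmark with $V\ge1$ times the true capacity, the optimal ratio is exactly $1/Z(V)$, where

$$Z(V)=2V+1+\frac1{2V+1}. \tag{1}$$

► *Extensions.* Section 6 obtains the same constant for Poisson arrivals with general durations and for stationary contention resolution. It also gives the optimal order $\Theta(1/m)$ for $m$ resources.

## 2 Related Works

Two lines of work bear on our results. Table 1 lists the closest guarantees.

**Table 1.** Guarantees for reusable resources under stationary arrivals.

| Paper | sizes | max-min fairness | unknown quantities | ratio |
|---|---|---|---|---|
| [10] | equal | ✗ | none | $1/2$, tending to 1 with $C$ |
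| [4] | single unit | ✗ | reward distribution | $1/2$ |
| [14] | at most a fraction $\xi$ | ✔ | arrivals | $1-O(\sqrt{\xi\log(1/\xi)})$ |
| [11] | equal | ✔ | all distributions | $1-O(\sqrt{\log C/C})$ |
| [2] | arbitrary | ✗ | none | $1/4$ |
| This paper | arbitrary | ✔ | all distributions | $3/10$, tight |

### 2.1 Reusable Resource Allocation

The loss system with unequal sizes is known as the stochastic knapsack [9, 12]. Iyengar and Sigman [7] control it through a linear program when requests are small. Levi and Radovanović [10] prove a uniform guarantee of $1/2$ for equal sizes. Feng, Niazadeh and Saberi [6] treat unit requests with time-varying arrivals. When all requests are small, ratios close to one are available [7, 11, 14] and are better than ours. Our subject is the guarantee that holds without this assumption.

### 2.2 Contention Resolution for Knapsack Constraints

An online contention resolution scheme (OCRS) [5] accepts each request with a guaranteed probability. For a non-reusable knapsack with adversarial order, Jiang, Ma and Zhang [8] prove that the optimal probability is $1/(3+e^{-2})\approx0.319$. They also show that packing large and small items separately cannot beat $1/4$. Avadhanula et al. [3] transfer greedy schemes to requests that expire. This allows adversarial order and gives about $0.085$ for a knapsack. Aminian et al. [2] introduce stationary schemes (S-OCRSs), whose output distribution is independent of the order, and apply them to reusable resources.

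We build on several of these ideas. The algorithm of [8] performs best-fit packing across sample paths, using known distributions. Our rule can be viewed as first-fit packing across time on one sample path. Our hard instance uses the three size classes of [8], on which [2] found the bound $3/10$ for S-OCRSs. We separate their durations so that the bound applies to every policy. The learning layer follows the optimistic linear programming approach of [1, 11].

## 3 System Model and Motivating Applications

### 3.1 Problem formulation

We add sizes to the model of [11] and normalize the capacity to 1. In slot $t$, a request of type $j(t)\in\mathcal J$ arrives, drawn independently from a distribution $\boldsymbol p$. The controller rejects it or chooses an action $k\in\mathcal K$.

The pair $(j,k)$ has a known size $s_{j,k}\in(0,1]$. Choosing it produces utilities $R_i(t)\in[-1,1]$ for $i\in\mathcal I$, and a duration $D(t)\in\{1,\dots,d_{\max}\}$. This outcome is drawn afresh from a joint distribution that depends only on $(j,k)$. Its means are $r_{i,j,k}$ and $d_{j,k}$. The request holds its capacity in slots $t,\dots,t+D(t)-1$. Rejection yields zero utility.

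Let $S_t$ be the total size of requests admitted before slot $t$ and still in service in slot $t$. The free capacity is $F_t=1-S_t$. An action is feasible only if its size is at most $F_t$.

**Feedback model.** The controller knows $d_{\max}$ but neither the distributions nor the horizon $T$. It sees arriving types and the free capacity. It learns only the outcomes of chosen actions, no later than their completion.

**Objective.** The value of a policy is

$$\mathrm{ALG}=\min_{i\in\mathcal I}\ \mathbf E\Big[\frac1T\sum_{t=1}^T R_i(t)\Big].$$

Let $\mathrm{OPT}^*$ be the best value of a non-anticipatory policy that knows the distributions. As in [11], an $(\alpha,\beta)$-competitive guarantee means $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}^*-\tilde O(T^{\beta-1})$.

### 3.2 Motivating examples

**LLM inference.** An action selects a model. The size is the memory reserved for the prompt and the longest permitted response. Utilities may record quality, energy use, and the service given to users with long prompts.

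**Virtual machines.** An action selects a configuration, ranging from a small slice of a host to all of it. With one utility per tenant, the objective protects tenants whose jobs are hard to fit.

## 4 Algorithm

### 4.1 Preliminaries

A *plan* is a vector $\boldsymbol x\ge0$ with $\sum_kx_{j,k}\le1$ for every $j$. Its utility rates and its load are

$$u_i(\boldsymbol x)=\sum_{j,k}p_jx_{j,k}r_{i,j,k},\qquad v(\boldsymbol x)=\sum_{j,k}p_jx_{j,k}s_{j,k}d_{j,k}.$$

For $V\ge1$, the fluid benchmark is

$$\lambda^*(V)=\max\Big\{\min_i u_i(\boldsymbol x):\ \boldsymbol x\text{ is a plan},\ v(\boldsymbol x)\le V\Big\}. \tag{2}$$

This is a linear program with value in $[0,1]$. The main case is $\lambda^*=\lambda^*(1)$, which is the analogue of the steady-state benchmark in [11]. The following comparison is standard.

**Lemma 1.** $\mathrm{OPT}^*\le\lambda^*+d_{\max}/T$.

### 4.2 Algorithm design

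Let $M=|\mathcal J||\mathcal K|$. Cycle $n$ has quota $L_n=\lceil n/M\rceil$, and we write $Q_n=\sum_{n'<n}L_{n'}$. Each cycle starts and ends with an empty system. It uses three procedures.

**Procedure ①: planning.** Let $N_{j,k}(n)$ count the admissions of $(j,k)$ before cycle $n$. Let $\tilde r_{i,j,k}$ and $\tilde d_{j,k}$ be their empirical means, taken to be zero if there are none. Define

$$\Lambda_n=\log(6|\mathcal I|Mn^5),\qquad \rho_{j,k}(n)=\min\Big\{2,\sqrt{2\Lambda_n/N_{j,k}(n)}\Big\},$$

$$\hat r_{i,j,k}=\min\{1,\tilde r_{i,j,k}+\rho_{j,k}(n)\},\qquad \hat d_{j,k}=\big(\tilde d_{j,k}-d_{\max}\rho_{j,k}(n)\big)^+,$$

where division by zero gives $+\infty$. Let $\tilde{\boldsymbol p}$ be the empirical distribution of the first $Q_n$ arrivals, or the uniform distribution if $n=1$. The plan $\boldsymbol x^n$ solves (2) with $(\tilde{\boldsymbol p},\hat{\boldsymbol r},\hat{\boldsymbol d})$ in place of the true parameters.

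**Procedure ②: admission.** The cycle keeps $L_n$ markers in $[0,1]$, all initially at 0. The *floor* $\theta_t$ is the position of the lowest marker at the start of slot $t$. The controller proposes an action according to the plan and admits it if its size lies in $(\theta_t,F_t]$.

**Procedure ③: raising the floor.** If $F_t>\theta_t$, one lowest marker moves to $F_t$. This happens whether or not a request is admitted.

> **Algorithm 1: RF-OP** (parameter $V$, by default 1)
>
> For cycles $n=1,2,\dots$:
> 1. Compute $\boldsymbol x^n$ and place $L_n$ markers at 0.
> 2. While some marker is below 1, do the following in the current slot $t$.
>    - Read $\theta_t$ and $F_t$.
>    - Propose action $k$ with probability $x^n_{j(t),k}$, and nothing with the remaining probability.
>    - Admit the proposal if and only if $\theta_t<s_{j(t),k}\le F_t$.
>    - If $F_t>\theta_t$, move one marker from $\theta_t$ to $F_t$.
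> 3. Reject arrivals until the system is empty.

At most one marker moves per slot. Cycle $n$ thus lasts at least $L_n$ slots, so the $Q_n$ arrivals used in planning are available. The algorithm solves one linear program per cycle and performs at most one heap update per slot.

## 5 Main Theoretical Results and Analysis

### 5.1 The length of a cycle

Call a slot in step 2 an *opportunity* for size $s$ if $\theta_t<s\le F_t$. These are exactly the slots in which a marker moves from below $s$ to at least $s$. Each marker does so once on its way from 0 to 1. A completed cycle with quota $L$ therefore gives every size exactly $L$ opportunities. The difficulty is to bound how long this takes.

**Theorem 1.** *Run one cycle with quota $L$ and a plan $\boldsymbol x$ satisfying $v(\boldsymbol x)\le V$, where $V\ge1$.*

*(a) Its expected length is at most $Z(V)L+5d_{\max}$.*

*(b) Each pair $(j,k)$ is admitted at most $L$ times, and $Lp_jx_{j,k}$ times in expectation. The expected utility of type $i$ is exactly $L\,u_i(\boldsymbol x)$.*

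### 5.2 Main competitive results

**Theorem 2.** *For every $V\ge1$ and every horizon $T$, RF-OP satisfies*

$$\mathrm{ALG}\ \ge\ \frac{\lambda^*(V)}{Z(V)}-O\left(d_{\max}\sqrt{\frac{M\log(2|\mathcal I|MT)}{T}}\right),$$

*with an absolute implied constant. For $V=1$ it is $(3/10,\,1/2)$-competitive.*

The error does not depend on the sizes or on the smallest arrival probability. Neither the ratio against $\lambda^*(V)$ nor the exponent can be improved.

**Theorem 3.** *(a) For every $V\ge1$ and $\varepsilon>0$, there is an instance with one action, one nonnegative utility type and deterministic outcomes such that*

$$\limsup_{T\to\infty}\mathrm{OPT}^*\le\Big(\frac1{Z(V)}+\varepsilon\Big)\lambda^*(V),\qquad \lambda^*(V)>0.$$

*(b) For every $\alpha\in(0,1]$, horizon $T$ and learning algorithm, some instance with $|\mathcal I|=M=d_{\max}=1$ has $\mathrm{ALG}\le\alpha\,\mathrm{OPT}^*-\alpha^2/(16\sqrt T)$.*

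Theorems 2 and 3(a) identify the worst-case gap between the fluid relaxation and online control. As in [8], tightness is relative to the relaxation. We do not claim that $3/10$ is the best ratio against $\mathrm{OPT}^*$ itself.

The hard instance illustrates where $10/3$ comes from. It has tiny long-lived requests, requests just above half the capacity, and brief requests for the whole capacity. Roughly, the floor admits all three kinds for $L$ slots. It then excludes tiny requests for $2L$ slots, while the half-sized ones complete their quota. A final $L/3$ slots complete the quota of the full-sized ones.

### 5.3 Proof of Theorem 1

We charge each slot partly to occupied capacity and partly to the movement of a marker. Put $c=2/(1+2V)$, so that

$$0<c\le\tfrac23,\qquad 2cV=2-c. \tag{3}$$

For $u\in[0,1]$, define

$$h(u)=2-c\,|1-2u|,\qquad b(u)=\big(1-u\,h(u)\big)^+.$$

Here $h(\theta)$ is the charge per unit of occupied capacity when the floor is $\theta$. Given a function $w:[0,1]\to[0,V]$ with $w(1)=0$, assign to a marker at $u$ the potential

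$$\Phi(u)=\mathbf I\{u<1\}+b(u)+h(u)w(u).$$

This potential is nonnegative, and

$$\Phi(0)\le2+(2-c)V=Z(V). \tag{4}$$

The core of the proof is a deterministic inequality, proved in Appendix A.2.

**Lemma 2.** *Let $\theta\in[0,1)$, $S\in[0,1]$ and $F=1-S$. Write $W=\mathbf I\{F>\theta\}(w(\theta)-w(F))$. Then*

$$1\le \mathbf I\{F>\theta\}\big(\Phi(\theta)-\Phi(F)\big)+h(\theta)(S-W)+2\,\mathbf I\{S>0\}(\theta-S)^+ .$$

We apply it with $w(u)$ equal to the planned load of sizes above $u$:

$$w(u)=\sum_{(j,k):\,s_{j,k}>u}p_jx_{j,k}s_{j,k}d_{j,k}.$$

Number the slots of the cycle from 1, and let $\tau\le\infty$ be the number of slots in step 2. Let $A_t$ be size times duration for the request admitted in slot $t$, or zero if there is none. Let $\mathcal H_t$ contain everything drawn before the arrival in slot $t$. It determines $S_t$, $\theta_t$ and the event $\{t\le\tau\}$. On that event,

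$$\mathbf E[A_t\mid\mathcal H_t]=\mathbf I\{F_t>\theta_t\}\big(w(\theta_t)-w(F_t)\big)=:W_t. \tag{5}$$

Fix an integer $B$ and put $\sigma=\min\{\tau,B\}$. Sum Lemma 2 over $t\le\sigma$. The potential terms telescope for each marker, so (4) gives

$$\sigma\le Z(V)L+\sum_{t\le\sigma}h(\theta_t)(S_t-W_t)+2\sum_{t\le\sigma}\mathbf I\{S_t>0\}(\theta_t-S_t)^+. \tag{6}$$

Set $\theta_t=0$ for $t\le0$, and let $\Delta_t=\theta_t-\theta_{t-d_{\max}}$. The floor is nondecreasing and at most 1. Hence $\Delta_t\ge0$ and $\sum_{t\le\sigma}\Delta_t\le d_{\max}$.

A request counted in $S_t$ was admitted in a slot $t'$ with $t-d_{\max}<t'<t$. This has two consequences.

First, its size exceeds $\theta_{t'}\ge\theta_t-\Delta_t$. The last term of (6) is therefore at most $2d_{\max}$.

Second, $h$ is $2c$-Lipschitz, so $h(\theta_t)\le h(\theta_{t'})+2c\Delta_t$. The request is counted in at most $D(t')$ slots. Since the cycle starts empty and $S_t\le1$,

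$$\sum_{t\le\sigma}h(\theta_t)S_t\le\sum_{t'\le\sigma}h(\theta_{t'})A_{t'}+2c\,d_{\max}.$$

Substituting both bounds into (6) yields

$$\sigma\le Z(V)L+4d_{\max}+\sum_{t\le\sigma}h(\theta_t)(A_t-W_t).$$

By (5), the last sum has mean zero. Letting $B\to\infty$ gives $\mathbf E\tau\le Z(V)L+4d_{\max}$. Step 3 takes at most $d_{\max}$ further slots, which proves (a).

In particular, the cycle ends almost surely, and every size has exactly $L$ opportunities. Whether slot $t$ is an opportunity for $s_{j,k}$ is determined by $\mathcal H_t$. In such a slot, $(j,k)$ is admitted with probability $p_jx_{j,k}$ and then has mean utility $r_{i,j,k}$. Summing over slots proves (b). The sums converge absolutely because there are at most $ML$ admissions. ∎

## 6 Extending to Poisson Arrivals, Contention Resolution and Several Resources

Lemma 2 does not refer to the arrival process, so it also applies to equilibrium distributions. Consider finitely many elements $e$ with sizes $s_e\in(0,1]$ and numbers $x_e\ge0$ such that $\sum_es_ex_e\le V$, where $V\ge1$.

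**Theorem 4.** *(a) Suppose requests of each class $e$ arrive as an independent Poisson process and have i.i.d. durations of finite mean. Let $x_e$ be the arrival rate times the mean duration. There is a distribution of floors, depending only on the $s_e$ and $x_e$, with the following property. Draw $\theta$ once, and admit every request of size above $\theta$ that fits. Then all classes have the same expected long-run acceptance fraction, and it is at least $1/Z(V)$. No policy guarantees a larger fraction on all instances.*

*(b) Suppose all $x_e\le1$. There is a distribution $\mu$ on sets $X$ of total size at most 1 such that, for every $e$ and every set $U$ not containing $e$,*

$$\mathbf P_\mu(e\in X)\ge\frac{x_e}{Z(V)},\qquad (1-x_e)\,\mu(U\cup\{e\})\le x_e\,\mu(U). \tag{7}$$

Proposing actions according to an optimal fluid plan preserves Poisson arrivals. Part (a) therefore gives the optimal ratio $3/10$ for the stochastic knapsack.

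The second condition in (7) says that $e$ has probability at most $x_e$ given the membership of all other elements. Aminian et al. [2, Section 3] prove that a distribution on feasible sets with this property and with marginals at least $\alpha x_e$ can be implemented as an $\alpha$-selectable S-OCRS. Part (b) thus gives a $3/10$-selectable S-OCRS, matching their upper bound. This part is an existence statement, and we make no running-time claim for it.

Finally, suppose there are $m$ resources of capacity 1, and $(j,k)$ needs a nonzero vector $(s^1_{j,k},\dots,s^m_{j,k})\in[0,1]^m$ throughout its duration. The fluid benchmark now has one load constraint per resource.

**Corollary 1.** *Against this benchmark, RF-OP achieves ratio $1/Z(m)\ge1/(2m+4/3)$ with the error of Theorem 2. No policy guarantees more than $1/m$.*

## 7 Conclusion

With arbitrary request sizes and stationary arrivals, online control can secure exactly $3/10$ of the fluid value in the worst case. Max-min fairness, unknown distributions and bandit feedback do not lower this constant.

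We have not determined the exact ratio under a given bound on the largest size, for several resources, or under time-varying arrivals. We also have not optimized the dependence of the error on $d_{\max}$.

## A Proofs

### A.1 Proof of Lemma 1

Given a policy, let $x_{j,k}$ be the average over $t\le T$ of the probability of choosing $k$ given $j(t)=j$. The policy has value $\min_iu_i(\boldsymbol x)$.

Requests admitted by slot $T$ finish by slot $T+d_{\max}$. The sum of their sizes times durations is therefore at most $T+d_{\max}$, and its mean is $Tv(\boldsymbol x)$. Thus $\boldsymbol x/(1+d_{\max}/T)$ is feasible in (2) with $V=1$. It follows that $\mathrm{OPT}^*\le(1+d_{\max}/T)\lambda^*\le\lambda^*+d_{\max}/T$. ∎

### A.2 Proof of Lemma 2

We have $h(u)=h(1-u)$ and $2-c\le h(u)\le2$. Direct calculation gives

$$\begin{aligned}1-uh(u)&=(1-2u)(1+cu)\ge0 &&\text{for }u\le\tfrac12,\\ uh(u)-1&=(2u-1)(1-cu)\ge0 &&\text{for }u\ge\tfrac12.\end{aligned} \tag{8}$$

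In particular, $b$ vanishes on $[1/2,1]$. The right side of the claimed inequality equals

$$h(\theta)S+2\,\mathbf I\{S>0\}(\theta-S)^++\mathbf I\{F>\theta\}\,G,$$

where

$$G=\mathbf I\{F=1\}+b(\theta)-b(F)-\big(h(F)-h(\theta)\big)w(F).$$

If $S=0$, then $F=1>\theta$ and $G=1+b(\theta)\ge1$, as required.

Suppose now that $S>0$, and put $S'=\max\{S,\theta\}$. Since $h\le2$, it suffices to prove

$$h(\theta)S'+\mathbf I\{F>\theta\}\,G\ge1. \tag{9}$$

*Case 1: $F\le\theta$.* Let $u=\max\{\theta,1-\theta\}$. Then $S'\ge u\ge1/2$ and $h(\theta)=h(u)$. By (8), $h(\theta)S'\ge uh(u)\ge1$.

*Case 2: $F>\theta$ and $F>1/2$.* Here $b(F)=0$ and $b(\theta)\ge1-\theta h(\theta)$. So (9) follows from

$$h(\theta)(S'-\theta)\ge\big(h(F)-h(\theta)\big)w(F). \tag{10}$$

If $S\le\theta$, then $1-F\le\theta<F$. Hence $h(F)\le h(\theta)$, and (10) holds.

Otherwise $\theta<S<1/2$, and $h(F)-h(\theta)=h(S)-h(\theta)=2c(S-\theta)$. By (3), the right side of (10) is at most

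$$2cV(S-\theta)=(2-c)(S-\theta)\le h(\theta)(S-\theta).$$

*Case 3: $\theta<F\le1/2$.* Put $y=1-2\theta$ and $z=1-2F$, so that $0\le z<y\le1$ and $S'=S=(1+z)/2$. By (3) and (8),

$$h(\theta)S=1+z-\tfrac c2\,y(1+z),$$

$$b(\theta)-b(F)=y-z+\tfrac c2\big[y(1-y)-z(1-z)\big],$$

$$\big(h(F)-h(\theta)\big)w(F)\le cV(y-z)=\big(1-\tfrac c2\big)(y-z).$$

Combining these relations gives

$$h(\theta)S+G-1\ \ge\ z+\tfrac c2\big[y(1-y)-z(2+y-z)\big]\ \ge\ z\big(1-\tfrac{3c}2\big)\ \ge\ 0.$$

This proves (9) in all cases. ∎

### A.3 Proof of Theorem 2

Write $\lambda=\lambda^*(V)$. We may assume $T\ge M$, since otherwise the bound is trivial. For the analysis, let the algorithm continue beyond slot $T$.

**Step 1: accuracy of the plans.** Put $\epsilon_n=\min\{2,\sqrt{4|\mathcal J|\Lambda_n/Q_n}\}$. Let $\mathcal G_n$ be the event that the estimates at the start of cycle $n$ satisfy, for all $i,j,k$,

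$$\|\tilde{\boldsymbol p}-\boldsymbol p\|_1\le\epsilon_n,\qquad|\tilde r_{i,j,k}-r_{i,j,k}|\le\rho_{j,k}(n),\qquad|\tilde d_{j,k}-d_{j,k}|\le d_{\max}\rho_{j,k}(n).$$

View the outcomes of each pair as successive entries of an i.i.d. sequence. By Hoeffding's inequality, each estimate of a mean violates its bound at a given sample count with probability at most $2e^{-\Lambda_n}$. There are $(|\mathcal I|+1)M$ means, and $N_{j,k}(n)\le Q_n\le n^2$.

Hoeffding's inequality over subsets of $\mathcal J$ bounds the failure probability for $\tilde{\boldsymbol p}$ by $2^{|\mathcal J|}e^{-2|\mathcal J|\Lambda_n}\le e^{-\Lambda_n}$. A union bound now gives $\mathbf P(\mathcal G_n^c)\le n^{-3}$.

Define

$$\bar\rho_n=\sum_{j,k}p_jx^n_{j,k}\rho_{j,k}(n),\qquad e_n=\epsilon_n+\bar\rho_n+\mathbf I\{\mathcal G_n^c\}.$$

We claim that, surely,

$$u_i(\boldsymbol x^n)\ge\lambda-3d_{\max}e_n\ \text{ for all }i,\qquad v(\boldsymbol x^n)\le V+2d_{\max}e_n. \tag{11}$$

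Outside $\mathcal G_n$, this follows from $u_i\ge-1$, $\lambda\le1$ and $v\le d_{\max}$.

On $\mathcal G_n$, we have $r\le\hat r\le r+2\rho$ and $d-2d_{\max}\rho\le\hat d\le d$ coordinatewise. Let $\boldsymbol x^*$ solve (2). Then $\boldsymbol x^*/(1+d_{\max}\epsilon_n)$ is feasible for the estimated program, with value at least

$$\frac{\lambda-\epsilon_n}{1+d_{\max}\epsilon_n}\ge\lambda-(1+d_{\max})\epsilon_n.$$

Passing from the estimated to the true parameters lowers each utility of $\boldsymbol x^n$ by at most $\epsilon_n+2\bar\rho_n$. It raises the load by at most $d_{\max}(\epsilon_n+2\bar\rho_n)$. This proves (11).

**Step 2: summing over cycles.** Let $\nu$ be the cycle containing slot $T$. The event $\{n\le\nu\}$ is determined at the start of cycle $n$. We have $\nu\le T$ and $\nu(\nu-1)/(2M)\le Q_\nu<T$. Hence

$$\nu\le\bar n:=1+\sqrt{2MT},\qquad L_\nu\le\bar L:=\lceil\bar n/M\rceil=O(\sqrt{T/M}).$$

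Put $Y=\mathbf E\sum_{n\le\nu}L_n$ and $\mathcal E=\mathbf E\sum_{n\le\nu}L_ne_n$. Apply Theorem 1 conditionally to each cycle, with the load bound in (11). Since $Z$ is 2-Lipschitz on $[1,\infty)$,

$$T\le Z(V)Y+4d_{\max}\mathcal E+5d_{\max}\bar n.$$

The last cycle has at most $M\bar L$ admissions. By Theorem 1(b) and (11), for each $i$,

$$\mathbf E\sum_{t\le T}R_i(t)\ge\lambda Y-3d_{\max}\mathcal E-M\bar L\ge\frac{\lambda T}{Z(V)}-O\big(d_{\max}(\mathcal E+\sqrt{MT})\big). \tag{12}$$

**Step 3: bounding $\mathcal E$.** Let $0\le z_n\le\bar L$, $P_n=\sum_{n'<n}z_{n'}$ and $a>0$. Then

$$\sum_{n\le\nu}z_n\min\{2,\sqrt{a/P_n}\}\le4\bar L+3\sqrt{aP_{\nu+1}}. \tag{13}$$

Indeed, the $z_n$ with $P_n<\bar L$ sum to at most $2\bar L$. For the other indices, $P_{n+1}\le2P_n$, so $z_n/\sqrt{P_n}\le3(\sqrt{P_{n+1}}-\sqrt{P_n})$.

Taking $z_n=L_n$ in (13) gives $\sum_{n\le\nu}L_n\epsilon_n=O(\sqrt{|\mathcal J|T\Lambda_T})$.

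Next take $z_n$ to be the number of admissions of $(j,k)$ in cycle $n$. Its conditional mean is $L_np_jx^n_{j,k}$, and $P_n=N_{j,k}(n)$. The first $\nu$ cycles have at most $T+M\bar L=O(T)$ admissions in total. Summing (13) over pairs and using Cauchy–Schwarz gives

$$\mathbf E\sum_{n\le\nu}L_n\bar\rho_n\le4M\bar L+3\sqrt{2\Lambda_TM(T+M\bar L)}.$$

Finally, $\sum_nL_n\mathbf P(\mathcal G_n^c)\le\sum_nn^{-2}<2$. Thus $\mathcal E=O(\sqrt{MT\Lambda_T})$, and (12) proves the bound. The competitive guarantee follows from Lemma 1 and $Z(1)=10/3$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Let $a=2V$, fix an integer $q\ge a+2$, and put $\kappa=1/(1+4/q)$. Use the following types.

| type | probability | size | duration | utility |
|---|---|---|---|---|
| full | $\kappa/q$ | $1$ | $1$ | $1$ |
| half | $\kappa a/q$ | $1/2+1/q$ | $q$ | $1$ |
| tiny | $\kappa/q$ | $1/q^2$ | $q^2$ | $1/(1+a)$ |

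The remaining probability goes to a dummy type with size 1, duration 1 and utility 0. Accepting all three listed types has load $\kappa(V+(a+2)/q)\le V$. Therefore

$$\lambda^*(V)=\kappa Z(V)/q. \tag{14}$$

Fix any policy. Classify slots $t\le T$ by the requests counted in $S_t$. Define the following expected numbers of slots:

- $T_0$: the system is empty.
- $T_1$: it is nonempty and holds only tiny requests.
- $T_2$: it holds a half request.
- $T_{12}$: it holds both a half request and a tiny request.

Then $T_0+T_1+T_2\le T$. Let $N_f,N_h,N_s$ be the expected numbers of full, half and tiny admissions.

A full request needs an empty system. Half requests cannot overlap, and each is counted in $q-1$ slots. Hence

$$N_f\le T_0/q,\qquad N_h\le(T_2+q)/(q-1).$$

Call a tiny admission *fresh* if no tiny request is present when it occurs. Fresh admissions are at least $q^2$ slots apart, so their number is at most $g=T/q^2+1$. Every other tiny admission occurs while a tiny request is present. Thus

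$$N_s\le(T_1+T_{12})/q+g.$$

Consider a half request that contributes to $T_{12}$. Either it was admitted while only tiny requests were present, or a fresh admission occurred during its service. The expected number of the first kind is at most $aT_1/q$. The number of the second kind is at most $g$. Therefore $T_{12}\le aT_1+qg$, and

$$N_s\le(1+a)T_1/q+2g.$$

The expected total utility is consequently

$$N_f+N_h+\frac{N_s}{1+a}\le\frac{T_0+T_1}{q}+\frac{T_2+q}{q-1}+g\le\frac T{q-1}+\frac T{q^2}+3. \tag{15}$$

Divide by $T\lambda^*(V)$ and use (14). As $T\to\infty$, the bound tends to $\big(\frac q{q-1}+\frac1q\big)/(\kappa Z(V))$. This tends to $1/Z(V)$ as $q\to\infty$.

**Part (b).** This is the usual two-point argument. Let the single action have size 1, duration 1 and a utility in $\{-1,1\}$. Its mean is either $\delta$ or $-\delta$, where $\delta=\alpha/(4\sqrt T)$. The corresponding optimal values are $\delta$ and 0.

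Let $f_+$ and $f_-$ be the expected fractions of slots in which the algorithm admits. The two utility distributions have KL divergence $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. Pinsker's inequality gives $f_+-f_-\le\delta\sqrt{2T}\le\alpha/2$.

The two values of $\alpha\,\mathrm{OPT}^*-\mathrm{ALG}$ sum to $\delta(\alpha-f_++f_-)\ge\alpha\delta/2$. One of them is at least $\alpha^2/(16\sqrt T)$. ∎

### A.5 Proof of Theorem 4

A *configuration* is a vector $\eta$ of nonnegative integers with $S=\sum_es_e\eta_e\le1$. Write $F=1-S$. Call a distribution on configurations *$\theta$-balanced* if

$$\mathbf E\,\eta_e=x_e\,\mathbf P(\theta<s_e\le F)\quad\text{for every }e. \tag{16}$$

**Lemma 3.** *Suppose $\mu_\theta$ is $\theta$-balanced for every $\theta\in[0,1)$. Then some finite mixture of the $\mu_\theta$ satisfies $\mathbf E\,\eta_e=\gamma x_e$ for all $e$, with $\gamma\ge1/Z(V)$.*

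*Proof.* Use one marker, starting at $\theta_1=0$. While $\theta_t<1$, draw a fresh configuration $\eta^t\sim\mu_{\theta_t}$ and set $\theta_{t+1}=\max\{\theta_t,F_t\}$. Let $\tau$ be the number of draws. Only finitely many floors can occur, because there are finitely many configurations.

Apply Lemma 2 with $w(u)=\sum_{e:s_e>u}s_ex_e$. By (16), $S_t-W_t$ has mean zero given the earlier draws. Also by (16), only sizes above $\theta_t$ occur, so the last term of Lemma 2 vanishes. Summing up to $\min\{\tau,B\}$ and letting $B\to\infty$ gives $\mathbf E\tau\le\Phi(0)\le Z(V)$.

The marker crosses each size once. Hence

$$\mathbf E\sum_{t\le\tau}\eta^t_e=x_e\,\mathbf E\sum_{t\le\tau}\mathbf I\{\theta_t<s_e\le F_t\}=x_e.$$

The mixture $\mathbf E[\sum_{t\le\tau}\mu_{\theta_t}]/\mathbf E\tau$ therefore has $\gamma=1/\mathbf E\tau$. ∎

**Part (a).** We use the classical insensitivity theorem for loss systems [9, 13]. Suppose every request of size above $\theta$ is admitted when it fits. Then the long-run distribution of the configuration is

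$$\mu_\theta(\eta)\ \propto\ \prod_e\frac{x_e^{\eta_e}}{\eta_e!}$$

on configurations using only those sizes, for any duration distributions with the given finite means. Poisson arrivals see this distribution. Class $e$ thus has acceptance fraction $\mathbf P_{\mu_\theta}(\theta<s_e\le F)$.

Let $\mathbf 1_e$ be the unit vector of class $e$. Whenever $\theta<s_e\le F$ in configuration $\eta$, we have $(\eta_e+1)\mu_\theta(\eta+\mathbf 1_e)=x_e\mu_\theta(\eta)$. Summing over these $\eta$ gives (16). Drawing the floor with the mixture weights of Lemma 3 then gives every class acceptance fraction $\gamma$.

For optimality, read the three probabilities in Appendix A.4 as Poisson rates, and read numbers of slots as lengths of time. Every inequality leading to (15) remains valid. A policy that serves at least a fraction $\gamma$ of every class earns at least $\gamma\kappa Z(V)/q$ per unit time. Comparing with (15) and letting $q\to\infty$ rules out any guarantee above $1/Z(V)$.

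**Part (b).** Identify sets with 0–1 configurations. Call a distribution *implementable* if it satisfies the second condition in (7). This property is preserved by mixtures and limits. Assume first that all $x_e<1$. By Lemma 3, it suffices to find an implementable $\theta$-balanced distribution for each $\theta$.

Fix $\theta$ and discard the elements of size at most $\theta$. For $\boldsymbol 0\le\boldsymbol y\le\boldsymbol x$, include each remaining element independently with probability $y_e$, and condition on total size at most 1. Call the resulting distribution $\pi_{\boldsymbol y}$. These are the Gibbs distributions used in [2].

If $e\notin U$ and $U\cup\{e\}$ is feasible, then

$$(1-y_e)\,\pi_{\boldsymbol y}(U\cup\{e\})=y_e\,\pi_{\boldsymbol y}(U). \tag{17}$$

Since $y_e\le x_e$, the distribution $\pi_{\boldsymbol y}$ is implementable.

Under $\pi_{\boldsymbol y}$, let $a_e$ be the probability that $X\cup\{e\}$ is feasible, and let $f_e=\mathbf P(F\ge s_e)$. Then $f_e\le a_e$, and (17) gives $\mathbf P(e\in X)=y_ea_e$. Starting from $\boldsymbol y=\boldsymbol 0$, iterate

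$$y_e'=(1-a_e)\,y_e+f_e\,x_e.$$

Because $f_e\le a_e$, each iterate stays in $[0,x_e]$. Moreover,

$$y_e'-y_e=x_e\,\mathbf P(F\ge s_e)-\mathbf P(e\in X).$$

These differences telescope. The average of the first $N$ distributions $\pi_{\boldsymbol y}$ thus satisfies (16) with error at most $1/N$. Any limit point of these averages is implementable and $\theta$-balanced.

If some $x_e=1$, apply the result to $(1-\varepsilon)\boldsymbol x$ and take a limit point as $\varepsilon\to0$. Both conditions in (7) pass to the limit. ∎

### A.6 Proof of Corollary 1

Run RF-OP with scalar sizes $s_{j,k}=\max_ls^l_{j,k}$ and $V=m$. Keeping the total scalar size at most 1 respects every resource. A plan satisfying the $m$ fluid constraints has scalar load at most $m$, because $s_{j,k}\le\sum_ls^l_{j,k}$. The multi-resource fluid value is therefore at most $\lambda^*(m)$, and Theorem 2 applies.

For the upper bound, take $m$ equally likely types and one action, with utility 1 and duration $m$. Type $l$ needs all of resource $l$ and an amount $\varepsilon>0$ of every other resource. The fluid value is at least $1/(1+m\varepsilon)$. No two requests can be in service together, so every policy has long-run value at most $1/m$. Letting $\varepsilon\to0$ completes the proof. ∎
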